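# The extension complexity of symretopes for groups of fixed order

Claude

*Autonomous unpublished manuscript*

**Abstract** The symretope of a permutation group $\Gamma\le\mathcal S_n$ is the convex hull of the binary vectors that are lexicographically largest in their orbits. For groups of fixed order $k$, Hojny and Pfetsch bounded its extension complexity, and the time for linear optimization over it, by $\mathcal O(n^k)$. We show that the exponent can be halved and that, for extended formulations, this is optimal up to an additive constant. Both bounds improve to $\mathcal O(n^{k/2})$ for every fixed $k\ge2$. Conversely, for all $k\ge5$, $\varepsilon>0$, and large $n$, there is a cyclic group of order $k$, with suitably interleaved orbits, whose symretope has extension complexity at least $n^{k/2-2-\varepsilon}$. Every abstract group of order $k\geq 4$ has actions with exponent at least $\lfloor (k-1)/3\rfloor-\varepsilon$. These lower bounds are unconditional. We also prove that linear optimization over symretopes is W[1]-hard with respect to the group order.

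**Mathematics Subject Classification** 90C09 · 90C57 · 90C60

## 1 Introduction

Symmetries of a binary program can be removed by keeping only the lexicographically largest vector of each orbit. Let $\Gamma\le \mathcal S_n$ permute the coordinates $[n]:=\{1,\dots,n\}$, and let $\succeq$ denote the lexicographic order. The tightest convex relaxation of this restriction is the *symretope*

$$\mathrm S(\Gamma):=\operatorname{conv}\{x\in\{0,1\}^n : x\succeq\gamma(x)\text{ for all }\gamma\in\Gamma\},$$

introduced by Hojny and Pfetsch [11]. Linear optimization over $\mathrm S(\Gamma)$ is NP-hard in general. For groups of order $k$, however, they gave an algorithm with running time $\mathcal O(k\,n^k)$ and an extended formulation of size $\mathcal O(n^k)$ [11, Thm. 25 and Cor. 26]. This paper investigates how far these bounds can be improved.

Write $\operatorname{xc}$ for extension complexity. Our main result is that, for every fixed $k\ge5$,

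$$n^{k/2-2-o(1)}\;\le\;\max_{\Gamma\le\mathcal S_n,\ |\Gamma|=k}\operatorname{xc}(\mathrm S(\Gamma))\;\le\;\mathcal O(n^{k/2}).$$

In Sect. 2, we prove the upper bound and give an algorithm with the same running time. In Sect. 3, we construct symretopes with faces that project onto clique polytopes. A first construction works for every abstract group of order $k\ge4$ and gives the exponent $\lfloor(k-1)/3\rfloor-o(1)$, see Sect. 3.3. A second construction, for cyclic groups, gives the lower bound above, see Sect. 3.4. Both constructions choose the action of the group, including the order of the variables. Remark 13 shows that this is necessary.

Sect. 4 contains the algorithmic consequences. In [11], polynomial solvability for constant $k$ is described as fixed-parameter tractability. In the standard sense, which requires a running time $f(k)\,n^{\mathcal O(1)}$, this property fails unless FPT = W[1]. Moreover, under the weighted clique hypothesis, the factor $1/2$ in the exponent is optimal for algorithms as well.

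*Literature overview.* The hardness of lexicographic maximization in an orbit goes back to Babai and Luks [1], and concerns groups whose order grows with $n$. Positive results for special actions include the compact formulation of full orbitopes by Kaibel and Loos [12] and the propagation algorithms for certain cyclic groups by van Doornmalen and Hojny [17]. For symmetries that permute values instead of variables, propagation is fixed-parameter tractable in the number of symmetries, see Walsh [18]. We know of no earlier improvement of the bounds in [11] for arbitrary groups of fixed order, and of no earlier superlinear lower bound in this setting.

Gajarský et al. [9] excluded extended formulations of size $f(k)\,n^{\mathcal O(1)}$ for independent sets of size $k$. Their reduction from the cut polytope loses a constant factor in the exponent, so it cannot serve our purpose. Instead we use pattern matrices, as in Lee et al. [14].

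Two further ideas come from Klee's measure problem. Our upper bound uses the space partition of Overmars and Yap [15]. Matching conditional lower bounds in that setting are derived from clique problems, see Chan [4] and Backurs et al. [2]. Writing the same digits in opposite orders along two axes is a device of Künnemann [13], formalized by Gorbachev and Künnemann [10]. We use it in Sect. 3.4, where only some pairs of group elements can be coupled directly.

## 2 Symretopes of groups of fixed order

In this section, we decompose a symretope by critical rows and by orbits, and we derive the upper bound.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a description of a polytope that has $P$ as an affine image. Equations are not counted. We write $P\sqsubseteq Q$ if $P$ is an affine image of a face of $Q$. This relation is transitive and implies $\operatorname{xc}(P)\le\operatorname{xc}(Q)$. Constants in asymptotic notation may depend on $k$.

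### 2.1 Critical rows

Since $\Gamma$ is closed under inversion, $x\in\{0,1\}^n$ is a vertex of $\mathrm S(\Gamma)$ if and only if $x\succeq(x_{\gamma(1)},\dots,x_{\gamma(n)})$ for all $\gamma\in\Gamma$. We adapt the terminology of [11] accordingly.

**Definition 1** Given $x\in\{0,1\}^n$, a permutation $\gamma$ *sees* the pair $(x_p,x_{\gamma(p)})$ in *row* $p$. Its *critical row* is the first row in which it sees two different entries, or $n+1$ if there is none.

Thus, $x$ is a vertex if and only if no $\gamma\in\Gamma$ sees $(0,1)$ in its critical row.

To combine different choices of critical rows, we use a variant of the disjunctive formulation of Balas [3] in which common summands are counted only once. The branched polyhedral systems of [12] rest on the same principle. A Minkowski sum with an empty summand is empty.

**Lemma 2** *Let $Q_1,\dots,Q_s\subseteq\mathbb R^n$ be polytopes and $J_1,\dots,J_t\subseteq[s]$. Then*

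$$\operatorname{xc}\Big(\operatorname{conv}\bigcup_{j=1}^t\sum_{i\in J_j}Q_i\Big)\le t+\sum_{i=1}^s\operatorname{xc}(Q_i).$$

*Proof* Discard the empty $Q_i$ and the sets $J_j$ that use them. Introduce $\theta\in\mathbb R^t_{\ge0}$ with $\sum_j\theta_j=1$, and put $\mu_i=\sum_{j:\,i\in J_j}\theta_j$. Multiplying all constant terms of an extended formulation of $Q_i$ by $\mu_i$ gives a linear description of $x^i\in\mu_iQ_i$. This also holds for $\mu_i=0$, because the extension is bounded.

By convexity, $\sum_i\mu_iQ_i=\sum_j\theta_j\sum_{i\in J_j}Q_i$. Hence $x=\sum_ix^i$ ranges over the required convex hull. □

### 2.2 An extended formulation and an optimization algorithm

Let $|\Gamma|=k\ge2$, and put $d=k-1$ and $\rho=\lceil\sqrt n\,\rceil$. In this section, *orbit* means an orbit of $\Gamma$ on $[n]$. Each orbit has at most $k$ elements, which allows us to apply the construction of [15].

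**Lemma 3** *The set $[n+1]^d$ can be partitioned into $\mathcal O(\rho^d)$ boxes $I_1\times\dots\times I_d$, where each $I_j$ is an interval of at most $\rho$ integers, with the following property. For each box and each orbit $O$, at most one index $j$ satisfies both $|I_j|\ge2$ and $I_j\cap O\ne\varnothing$.*

*Proof* We choose the intervals recursively. Given $I_1,\dots,I_{j-1}$, let $U$ be the union of the orbits that meet one of them. Then $|U|\le dk\rho$. Partition $[n+1]$ into the singletons of $U$ and the gaps they leave, and cut the gaps into intervals of length at most $\rho$. This gives $\mathcal O(\rho)$ choices for $I_j$. If $|I_j|\ge2$, then $I_j$ avoids every orbit that meets an earlier interval. □

**Theorem 4** *Let $k\ge2$ be fixed and let $\Gamma\le\mathcal S_n$ have order $k$. Then $\operatorname{xc}(\mathrm S(\Gamma))=\mathcal O(n^{k/2})$. Given the elements of $\Gamma$, a linear function can be maximized over $\mathrm S(\Gamma)$ with $\mathcal O(n^{k/2})$ arithmetic operations.*

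*Proof* Let $\gamma_1,\dots,\gamma_d$ be the non-identity elements. For $c\in[n+1]^d$, let $X_c$ be the set of vertices at which each $\gamma_i$ has critical row $c_i$. It is defined by the following conditions for $i\in[d]$:

$$x_p=x_{\gamma_i(p)}\ \text{ for }p<c_i,\qquad (x_{c_i},x_{\gamma_i(c_i)})=(1,0)\ \text{ if }c_i\le n .$$

Each condition involves a single orbit. Let $Q_O(c)$ be the convex hull of the binary vectors with support in the orbit $O$ that satisfy the conditions belonging to $O$. Then $\operatorname{conv}X_c=\sum_OQ_O(c)$.

The polytope $Q_O(c)$ has at most $2^k$ vertices. It depends only on the signs of $c_i-p$ for $i\in[d]$ and $p\in O$. Hence each orbit gives rise to $\mathcal O(1)$ different polytopes, each of extension complexity $\mathcal O(1)$.

Fix a box $C$ from Lemma 3. For each $j$ with $|I_j|\ge2$, let $\mathcal F_j$ be the family of the at most $\rho$ orbits that meet $I_j$. These families are disjoint. Let $\mathcal F_0$ consist of the remaining orbits. As $c$ ranges over $C$, the polytope $Q_O(c)$ depends only on $c_j$ if $O\in\mathcal F_j$. It equals a fixed polytope $Q_O(C)$ if $O\in\mathcal F_0$. Consequently,

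$$\operatorname{conv}\bigcup_{c\in C}X_c=\sum_{O\in\mathcal F_0}Q_O(C)+\sum_{j:\,|I_j|\ge2}R_j(C),\qquad R_j(C):=\operatorname{conv}\bigcup_{c_j\in I_j}\ \sum_{O\in\mathcal F_j}Q_O(c).\tag{1}$$

Lemma 2 gives $\operatorname{xc}(R_j(C))=\mathcal O(\rho)$. Now apply Lemma 2 to the union of (1) over all boxes. The summands are $\mathcal O(\rho^d)$ polytopes $R_j(C)$ and $\mathcal O(n)$ different polytopes $Q_O(\cdot)$. The resulting size is $\mathcal O(\rho^{d+1}+n)=\mathcal O(n^{k/2})$.

For the algorithm, let $f_O(c)\in\mathbb R\cup\{-\infty\}$ be the optimal value over $Q_O(c)$. It can be computed in constant time. We store a sum of such values as the sum of its finite terms together with the number of its infinite terms, so that terms can be removed again.

For each of the $\mathcal O(\rho^{d-1})$ choices of $I_1,\dots,I_{d-1}$, construct the intervals $I_d$ and visit them in increasing order. Maintain $\sum_Of_O(c)$ at the smallest corner $c$ of the current box. This takes $\mathcal O(n)$ time per choice, since increasing $c_d$ by one affects at most two orbits.

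Within a box, removing $\mathcal O(\rho)$ terms gives the optimum over the first sum in (1). A sweep through $I_j$ gives the optimum over $R_j(C)$ in time $\mathcal O(\rho)$. Thus we find an optimal $c$ in total time $\mathcal O(\rho^{d-1}n+\rho^{d+1})=\mathcal O(n^{k/2})$. An optimal vertex is then obtained orbit by orbit. □

**Remark 5** Lemma 2 also improves the quadratic formulation in [11, Prop. 24] for the *symresack* $\operatorname{conv}\{x\in\{0,1\}^n:x\succeq\gamma(x)\}$ of an arbitrary permutation $\gamma$. For $c\in[n+1]$, consider the graph on $[n]$ with edges $\{p,\gamma^{-1}(p)\}$, $p<c$. The convex hull of the vertices at which $\gamma^{-1}$ has critical row $c$ is empty, or it is the sum of a point and of segments $[0,\chi^K]$ for certain components $K$ of this graph. Components only merge as $c$ grows, so at most $2n-1$ of them occur. Hence every symresack has extension complexity at most $5n$.

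## 3 Faces of symretopes

We now turn to lower bounds. We first describe the polytopes that we want to embed. Then we develop a general construction of faces and apply it twice. We write $\langle q\rangle:=\{0,\dots,q-1\}$, and $\mathbb 1\{\cdot\}$ for the indicator of a condition.

### 3.1 Clique polytopes

Let $r,q\ge2$. For $\alpha\in\langle q\rangle^r$, let $\xi(\alpha)$ be the vector with entries $\mathbb 1\{\alpha_i=\beta,\ \alpha_j=\beta'\}$, where $i<j$ and $\beta,\beta'\in\langle q\rangle$. Define

$$\mathrm K(r,q):=\operatorname{conv}\{\xi(\alpha):\alpha\in\langle q\rangle^r\}.$$

Its vertices encode the edge sets of the $r$-cliques of a complete $r$-partite graph. Every function of at most two entries of $\alpha$ is linear in $\xi(\alpha)$.

We need the exact exponent in the extension complexity of this polytope. The next lemma is close to the bounds for pattern matrices in [14]. We give a direct proof, using the inequalities of Fiorini et al. [8] and a sunflower argument in the manner of Razborov [16].

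Recall the lemma of Erdős and Rado [7]: among more than $r!\,(L-1)^r$ distinct sets of size $r$, there are $L$ whose pairwise intersections all equal one set, the *core*. Their parts outside the core are the *petals*.

**Lemma 6** *For fixed $r\ge2$, we have $\operatorname{xc}(\mathrm K(r,q))=\Omega\big((q/\log q)^r\big)$.*

*Proof* Identify $\alpha$ with the set $\{(i,\alpha_i):i\in[r]\}$. For $U\subseteq[r]\times\langle q\rangle$, the number $M_{U,\alpha}=(|U\cap\alpha|-1)^2$ is an affine function of $\xi(\alpha)$. Thus it is the slack of a valid inequality. By the covering bound of Yannakakis [19], the positive entries of $M$ can be covered by $\operatorname{xc}(\mathrm K(r,q))+1$ rectangles that contain no zero entry.

Let $\mathcal U\times\mathcal A$ be such a rectangle, and choose $U$ uniformly among all subsets of $[r]\times\langle q\rangle$. For $\alpha\in\mathcal A$, put

$$\mu(\alpha)=\Pr[\,U\in\mathcal U\text{ and }U\cap\alpha=\varnothing\,].$$

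Call $\alpha$ *heavy* if $\mu(\alpha)>q^{-r}$, and let $L=\lceil2^rr\ln q\rceil$.

Suppose that more than $r!\,L^r$ elements of $\mathcal A$ are heavy. Then $L$ of them form a sunflower, whose petals are non-empty and disjoint. Let $\alpha$ be one of these $L$ sets. If $U\in\mathcal U$ and $U\cap\alpha=\varnothing$, then $U$ misses the core. Since the rectangle contains no zero, $U$ cannot meet any petal in exactly one element.

For a random $U$, each petal is met in exactly one element with probability at least $2^{-r}$, independently of the other petals. Hence $\mu(\alpha)\le(1-2^{-r})^L\le q^{-r}$, a contradiction.

It follows that $\sum_{\alpha\in\mathcal A}\mu(\alpha)\le r!\,L^r+1$ for every rectangle. The rectangles cover all disjoint pairs $(U,\alpha)$, and $\sum_\alpha\Pr[U\cap\alpha=\varnothing]=(q/2)^r$. Therefore, at least $(q/2)^r/(r!\,L^r+1)$ rectangles are needed. □

### 3.2 Prescribing critical rows

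Let $G$ be a group of order $k$ with identity $\iota$. We will store information in the positions of the critical rows of its elements. The following definition lists the ways in which we can couple these positions and read them off.

**Definition 7** A *scheme* on $G$ consists of

- a partition of $G\setminus\{\iota\}$ into *teams* $T$;
- a finite set $V_T\neq\varnothing$ of *options* for each team, and a map $\tau_a\colon V_T\to\mathbb Z$ for each $a\in T$;
- a finite family $E$ of *tests* $e=(a,s,b,t)$, with distinct $a,b\in G\setminus\{\iota\}$ and $s,t\in\mathbb Z$;
- a subfamily $E^=$ of *exact* tests.

The scheme is *admissible* if $E^==\varnothing$, or if all of the following hold:

- $G=\mathbb Z_k=\{0,\dots,k-1\}$;
- every team contains an element that is at least $k/2$;
- every exact test satisfies $a<k/2\le b$ and $a+b<k$, as inequalities between integers.

Let $v=(v_T)_T$ be a choice of one option per team. For $a\in T$ and $e=(a,s,b,t)$, put

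$$z_{T,o}(v)=\mathbb 1\{v_T=o\},\qquad\delta_{a,s}(v)=\mathbb 1\{\tau_a(v_T)<s\},\qquad\delta_e(v)=\delta_{a,s}(v)\,\delta_{b,t}(v).$$

Note that $\delta_{a,s}$ is a linear function of $z$. The *polytope of the scheme* is

$$\mathrm D:=\operatorname{conv}\big\{(z(v),y):\ y\in\{0,1\}^E,\ y_e\le\delta_e(v)\text{ for }e\in E,\ y_e=\delta_e(v)\text{ for }e\in E^=\big\},$$

where $v$ ranges over all choices.

**Proposition 8** *Consider an admissible scheme on $G$, and let $n=k\,(1+\sum_T|V_T|+|E|+|E^=|)$. There is a group $\Gamma\le\mathcal S_n$ isomorphic to $G$ with $\mathrm D\sqsubseteq\mathrm S(\Gamma)$.*

*Proof* **The action.** The ground set consists of copies of $G$, on each of which $G$ acts by left multiplication. We take one *switch* for each option of each team, one copy for each test, one *guard*, and one *lock* for each exact test.

Some positions are *active*. Each active position has a *phase* in $G\setminus\{\iota\}$ and a *stamp*. The table specifies these data. It also names the variable entries of each copy and lists the constants to which the other entries will be fixed.

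| Copy | Entries | Active positions, with (phase, stamp) |
|---|---|---|
| switch $(T,o)$ | $1-z_{T,o}$ at $\iota$; otherwise $1$ | $a^{-1}$ with $(a,\tau_a(o))$, for each $a\in T$ |
| test $e=(a,s,b,t)$ | $y_e$ at $\iota$; otherwise $0$ | $a^{-1}$ with $(a,s-\frac23)$; $b^{-1}$ with $(b,t-\frac23)$ |
| guard | $1$ at $\iota$; otherwise $0$ | $a^{-1}$ with $(a,\infty)$, for each $a\ne\iota$ |
| lock of $e=(a,s,b,t)$ | $\lambda_{e,g}$ at $b+g$ for $0\le g\le a$; otherwise $0$ | $0$ with $(b,t-\frac13)$; $b$ with $(a,s-\frac13)$ |

Order the phases arbitrarily if $E^==\varnothing$, and as $k-1,k-2,\dots,1$ otherwise. Number the active positions by phase, and within each phase by increasing stamp, breaking ties arbitrarily. All other positions come last. This defines $\Gamma\le\mathcal S_n$.

Let $F_0$ be the face of $\mathrm S(\Gamma)$ on which the constant entries have the values in the table. With these values, the elements see the following pairs in active rows.

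1. In a switch row of phase $a$, the element $a$ sees $(1,1-z_{T,o})$. All other elements see $(1,1)$.
2. In a test row, the element that names the phase sees $(0,y_e)$. In a guard row it sees $(0,1)$. In both cases all other elements see $(0,0)$.
3. In the *first row* of a lock, which has phase $b$, the element $b$ sees $(0,\lambda_{e,0})$. Every $g<b$ sees $(0,0)$.
4. In the *second row* of a lock, which has phase $a$, every $g\le a$ sees $(\lambda_{e,0},\lambda_{e,g})$.

This list covers, for each $g\neq\iota$, all rows up to the end of phase $g$.

**Selecting options.** At a vertex of $F_0$, the guard forces the critical row of $g\ne\iota$ to occur before the end of phase $g$. In its critical row, $g$ sees $(1,0)$. Hence this row is either a switch row of phase $g$ with $z_{T,o}=1$, or the second row of a lock. The latter is possible only if locks exist and $g<k/2$.

By admissibility, every team has an element for which only the first case can occur. Thus $\sum_oz_{T,o}\ge1$ is valid on $F_0$ for each team $T$. Let $F_1$ be the face on which all these inequalities are tight.

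At a vertex of $F_1$, we have $z=z(v)$ for a unique choice $v$. For $g\in T$, let $\sigma_g$ be the row of phase $g$ in the switch $(T,v_T)$. We record two facts.

- The critical row of $g$ is $\sigma_g$, unless it is the second row of a lock.
- A row of phase $g$ with stamp $s-\frac23$ or $s-\frac13$ precedes $\sigma_g$ if and only if $\delta_{g,s}=0$.

**Enforcing exact tests.** Let $p_1<p_2<\cdots$ be the second rows of the locks. Suppose that we have a face $F$ of $F_1$ at whose vertices none of $p_1,\dots,p_{i-1}$ is critical for any element. Let $p_i$ belong to $e=(a,s,b,t)$. We claim that the inequalities

$$\lambda_{e,0}\le\delta_{b,t},\qquad\lambda_{e,g}\le\lambda_{e,0}\quad(1\le g<a),\qquad y_e+\lambda_{e,a}\le\delta_{a,s}+\delta_{b,t}\tag{2}$$

are valid on $F$.

Consider a vertex of $F$ and a row $p\le p_i$ that precedes $\sigma_g$. Then $g$ has no critical row before $p$, so it cannot see $(0,1)$ in row $p$. We apply this observation four times.

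- The first row of the lock precedes $p_i$. With $g=b$, it gives $\lambda_{e,0}\le\delta_{b,t}$.
- For $1\le g<a$, the row $p_i$ precedes $\sigma_g$. This gives $\lambda_{e,g}\le\lambda_{e,0}$.
- Both rows of the test $e$ precede $p_i$. They give $y_e\le\min\{\delta_{a,s},\delta_{b,t}\}$.
- If $\delta_{a,s}=0$, the row $p_i$ gives $\lambda_{e,a}\le\lambda_{e,0}\le\delta_{b,t}$. Hence always $\lambda_{e,a}\le\max\{\delta_{a,s},\delta_{b,t}\}$.

Adding the last two bounds completes the proof of (2). Pass to the face of $F$ on which all inequalities (2) are tight. Its vertices satisfy

$$y_e=\delta_e,\qquad\lambda_{e,g}=\delta_{b,t}\quad(0\le g<a),\qquad\lambda_{e,a}=\max\{\delta_{a,s},\delta_{b,t}\}.\tag{3}$$

In particular, no $g\le a$ sees $(1,0)$ in row $p_i$. Every $g>a$ has an earlier critical row. Thus $p_i$ is not critical for any element, and the induction continues.

Let $F^\star$ be the final face, with $F^\star=F_1$ if there are no locks. At its vertices, every $g\neq\iota$ has critical row $\sigma_g$. The test rows therefore give $y_e\le\delta_e$ for all $e\in E$, and (3) gives equality for $e\in E^=$. So the projection of $F^\star$ onto $(z,y)$ is contained in $\mathrm D$.

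**The reverse inclusion.** Take one of the points $(z(v),y)$ that define $\mathrm D$, and complete it to a binary vector using the table and (3). Fix $g\ne\iota$. By items 1–4 and (3), $g$ sees equal entries in all rows of earlier phases.

Now consider a row of phase $g$ that precedes $\sigma_g$. If it is a switch row, then $z_{T,o}=0$ and $g$ sees $(1,1)$. Otherwise the corresponding $\delta_{g,\cdot}$ is zero. This gives $y_e=0$ in a test row, $\lambda_{e,0}=0$ in the first row of a lock, and $\lambda_{e,a}=\lambda_{e,0}$ in the second row of a lock. In each case $g$ sees equal entries.

In row $\sigma_g$, the element $g$ sees $(1,0)$. Hence the vector is a vertex of $\mathrm S(\Gamma)$, and it satisfies all equations defining $F^\star$. □

### 3.3 Arbitrary groups

For a general group, admissible schemes have no exact tests. We compensate by making $\sum_e\delta_e$ independent of the choice $v$. A single further face then turns every inequality $y_e\le\delta_e$ into an equation.

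**Proposition 9** *Let $G$ have order $k\ge4$, let $m=\lfloor(k-1)/3\rfloor$, and let $q\ge2$. For some $n\le3k^3q^2$, there is a group $\Gamma\le\mathcal S_n$ isomorphic to $G$ with $\mathrm K(2m,q)\sqsubseteq\mathrm S(\Gamma)$.*

*Proof* Form $m$ teams of three elements. Each of the at most two remaining elements forms a team with a single option. The options of a triple are the pairs $(\alpha,\beta)\in\langle q\rangle^2$, and its three maps $\tau_a$ are

$$\alpha,\qquad\beta,\qquad2q-2-\alpha-\beta.$$

For each unordered pair of elements $a,b$ from different triples, take the tests $(a,s,b,t)$ with $s,t\in[2q-1]$. No test is exact. Proposition 8 applies with $n\le k(3+mq^2+18m^2q^2)\le3k^3q^2$.

For each triple $T$,

$$\sum_{a\in T}\sum_{s=1}^{2q-1}\delta_{a,s}=\sum_{a\in T}(2q-1-\tau_a)=4q-1.$$

Hence $\sum_e\delta_e=\binom m2(4q-1)^2$ for every choice. The inequality $\sum_ey_e\le\binom m2(4q-1)^2$ therefore defines a face of $\mathrm D$ whose vertices are exactly the points $(z(v),(\delta_e(v))_{e\in E})$.

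A choice $v$ consists of $2m$ arbitrary numbers in $\langle q\rangle$. Functions of two numbers from the same triple are linear in $z$. Functions of two numbers from different triples are linear in $y$ on this face, because $\mathbb 1\{\tau_a=s\}=\delta_{a,s+1}-\delta_{a,s}$ and $\delta_{a,0}=0$. Thus the face projects onto $\mathrm K(2m,q)$. □

**Theorem 10** *Let $G$ be a fixed group of order $k\ge4$, and let $m=\lfloor(k-1)/3\rfloor$. For every sufficiently large $n$, there is a group $\Gamma\le\mathcal S_n$ isomorphic to $G$ with $\operatorname{xc}(\mathrm S(\Gamma))=\Omega(n^m/\log^{2m}n)$.*

*Proof* Appending fixed points replaces a symretope by its product with a cube, so it does not decrease the extension complexity. Apply Proposition 9 with $q=\lfloor\sqrt{n/(3k^3)}\rfloor$, and then Lemma 6. □

### 3.4 Cyclic groups

The previous construction spends a third of the group on keeping $\sum_e\delta_e$ constant. For cyclic groups, two elements suffice for this task.

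We pair $i$ with $k-i$ and let both store the same digits in opposite orders. Exact tests between $i$ and $k-j$ are available only for $i<j$. This is enough to couple digits with the same index, and hence to prescribe their sum over all teams. Once these sums are fixed, all other tests can be made exact as well.

**Proposition 11** *Let $k\ge5$ and $h\ge2$ be fixed, and put $r=h\lfloor(k-3)/2\rfloor$. For each $q\ge2$, there is a cyclic group $\Gamma\le\mathcal S_n$ of order $k$, with $n=\mathcal O(q^{h+1})$, such that $\mathrm K(r,q)\sqsubseteq\mathrm S(\Gamma)$.*

*Proof* Let $G=\mathbb Z_k$, $m=\lfloor(k-1)/2\rfloor$, and $B=mq$. Then $r=(m-1)h$.

The teams are $T_i=\{i,k-i\}$ for $i\in[m]$. If $k$ is even, we add the team $\{k/2\}$ with a single option. An option of $T_i$ is a vector of digits $v_i=(v_{i,1},\dots,v_{i,h})$. It ranges over $\langle q\rangle^h$ for $i<m$, and over $\langle B\rangle^h$ for $i=m$. For $u\in[h]$, define

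$$A_{i,u}=\sum_{\nu\le u}v_{i,\nu}B^{u-\nu}\in\langle B^u\rangle,\qquad A'_{i,u}=\sum_{\nu\ge u}v_{i,\nu}B^{\nu-u}\in\langle B^{h-u+1}\rangle,$$

and set $\tau_i=A_{i,h}$ and $\tau_{k-i}=A'_{i,1}$. Then $A_{i,u}=\lfloor\tau_i/B^{h-u}\rfloor$ and $A'_{i,u}=\lfloor\tau_{k-i}/B^{u-1}\rfloor$.

For all $i,j\in[m]$, $u\in[h]$, $s\in[B^u]$, and $t\in[B^{h-u+1}]$, take the test

$$e=(i,\ sB^{h-u},\ k-j,\ tB^{u-1}),\qquad\text{for which}\qquad\delta_e=\mathbb 1\{A_{i,u}<s\}\,\mathbb 1\{A'_{j,u}<t\}.$$

Declare it exact if $i<j$. In that case $i+(k-j)<k$, so the scheme is admissible. There are $m^2hB^{h+1}$ tests. Hence Proposition 8 applies with $n=\mathcal O(q^{h+1})$, and it remains to show $\mathrm K(r,q)\sqsubseteq\mathrm D$.

**Claim** Let $i,j\in[m]$ and $u\le u'$. Every function of $(v_{i,u},v_{j,u'})$ is a linear combination of the $\delta_e$ with indices $i,j,u$.

*Proof (of claim)* Taking differences in $s$ and $t$ yields the indicator of each value of the pair $(A_{i,u},A'_{j,u})$. The first component determines $v_{i,u}$, and the second determines $v_{j,u'}$. □

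Consider the non-negative function

$$H(v)=\sum_{u=1}^h\Big(\sum_{i=1}^mv_{i,u}-(B-1)\Big)^2 .$$

After expansion, each non-constant term either depends on one team or is a multiple of $v_{i,u}v_{j,u}$ with $i<j$. Terms of the first kind are linear in $z$. By the claim, terms of the second kind are linear in the variables $y_e$ of exact tests. Thus $H$ agrees with an affine function on the vertices of $\mathrm D$, and $H=0$ defines a face $\mathrm D'$.

The choices occurring in $\mathrm D'$ are those with $\sum_iv_{i,u}=B-1$ for all $u$. Since $(m-1)(q-1)\le B-1$, every $(v_1,\dots,v_{m-1})\in\langle q\rangle^r$ extends to exactly one such choice. For these choices,

$$\sum_iA_{i,u}=B^u-1,\qquad\sum_jA'_{j,u}=B^{h-u+1}-1.$$

Therefore,

$$\sum_e\delta_e=\sum_{u=1}^h\Big(\sum_i(B^u-A_{i,u})\Big)\Big(\sum_j(B^{h-u+1}-A'_{j,u})\Big)=\sum_{u=1}^h\big((m-1)B^u+1\big)\big((m-1)B^{h-u+1}+1\big).$$

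The right-hand side is a constant $\kappa$. Hence $\sum_ey_e\le\kappa$ is valid on $\mathrm D'$. The face that it defines has one vertex for each $(v_1,\dots,v_{m-1})$, and at this vertex $y_e=\delta_e$ holds for *all* tests.

By the claim, every function of two digits is linear in $y$ on this face. Thus the face projects onto $\mathrm K(r,q)$. □

**Theorem 12** *Let $k\ge5$ and $\varepsilon>0$. For every sufficiently large $n$, there is a cyclic group $\Gamma\le\mathcal S_n$ of order $k$ with*

$$\operatorname{xc}(\mathrm S(\Gamma))\ \ge\ n^{\lfloor(k-3)/2\rfloor-\varepsilon}\ \ge\ n^{k/2-2-\varepsilon}.$$

*Proof* Fix $h\ge2$ with $k/(h+1)<\varepsilon$. Apply Proposition 11 with $q=\Theta(n^{1/(h+1)})$, chosen so that at most $n$ points are used, and append fixed points. By Lemma 6, the extension complexity is at least $n^{r/(h+1)-o(1)}$. Moreover, $r/(h+1)>\lfloor(k-3)/2\rfloor-\varepsilon/2$. □

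**Remark 13** The interleaving of the orbits is essential. Suppose that every orbit of $\Gamma$ is an interval of $[n]$. One can then assign values orbit by orbit, remembering only which elements have not yet reached their critical row. For fixed $k$, the vertices of $\mathrm S(\Gamma)$ thus correspond to the source–sink paths of an acyclic digraph with $\mathcal O(n)$ arcs. The unit flow polytope of this digraph is an extension of linear size.

## 4 Hardness of linear optimization

The faces of Sect. 3 are explicit, so they also yield reductions. We consider the problem of maximizing $w^\top x$ over $\mathrm S(\Gamma)$, given $w\in\mathbb Z^n$ and the $k$ elements of a cyclic group $\Gamma\le\mathcal S_n$.

Deciding whether a graph on $q$ vertices has an $r$-clique is W[1]-hard with respect to $r$ [6]. Under the exponential time hypothesis (ETH), it cannot be done in time $f(r)\,q^{o(r)}$ for any computable $f$ [5]. The *weighted clique hypothesis*, see [2], states that for no $r\ge3$ and $\eta>0$ can an $r$-clique of maximum weight be found in time $\mathcal O(q^{r-\eta})$, for integer edge weights with $\mathcal O(\log q)$ bits.

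**Theorem 14** *Linear optimization over symretopes of cyclic groups has the following properties.*

*(a) It is W[1]-hard with respect to $k=|\Gamma|$, even if the entries of $w$ are polynomially bounded in $n$. Under ETH, such instances cannot be solved in time $f(k)\,n^{o(k)}$ for any computable $f$.*

*(b) Under the weighted clique hypothesis, there are no constants $\varepsilon\in(0,\frac12)$ and $C$ such that, for every fixed $k$, it can be solved in time $\mathcal O(n^{(1/2-\varepsilon)k}N^C)$, where $N$ is the input length.*

*Proof* In Propositions 9 and 11, the face of $\mathrm S(\Gamma)$ is the common zero set of integral affine functions $\ell_1,\dots,\ell_R$. Each $\ell_j$ is non-negative at all vertices where $\ell_1,\dots,\ell_{j-1}$ vanish. Adding up the slacks of inequalities that are imposed simultaneously, we have $R=3$ in Proposition 9 and $R\le n+4$ in Proposition 11. These functions, and the integral affine map $\varphi$ onto $\mathrm K(r,q)$, have polynomially bounded coefficients. They can be computed in time polynomial in $n$, of degree independent of $k$ and $h$.

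Given an integral objective $\omega$ for $\mathrm K(r,q)$, put $\ell_{R+1}=-\omega^\top\varphi$. Let $\Delta$ be the largest sum of the absolute values of the coefficients of any $\ell_j$, including its constant term. Minimizing

$$\sum_{j=1}^{R+1}(2\Delta+1)^{R+1-j}\,\ell_j(x)$$

over the vertices of $\mathrm S(\Gamma)$ minimizes $(\ell_1,\dots,\ell_{R+1})$ lexicographically. Hence an optimal vertex lies on the face, and its image maximizes $\omega$ over $\mathrm K(r,q)$.

(a) Consider an instance of the $r$-clique problem on the vertex set $\langle q\rangle$. By adding a universal vertex, we may assume that $r$ is even. Give the coordinate $\mathbb 1\{\alpha_i=\beta,\alpha_j=\beta'\}$ weight $1$ if $\beta\beta'$ is an edge, and weight $0$ otherwise. The optimum is $\binom r2$ if and only if an $r$-clique exists.

Apply Proposition 9 to the cyclic group of order $k=3r/2+1$. Then $n\le3k^3q^2$, and the resulting weights are polynomially bounded because $R=3$. Both assertions follow.

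(b) Let $\omega$ encode the edge weights, with a sufficiently negative weight for non-edges and for $\beta=\beta'$. Apply Proposition 11. The resulting weights have $\mathcal O(n\log n)$ bits. An algorithm as in (b) would therefore solve the weighted $r$-clique problem, where $r\ge h(k/2-2)$, in time

$$\mathcal O\big(q^{(h+1)((1/2-\varepsilon)k+C')}\big),$$

with $C'$ independent of $k$ and $h$. Choose $h$ such that $(h+1)(1/2-\varepsilon)<h/2$. For sufficiently large $k$, the exponent is then smaller than $h(k/2-2)\le r$. This contradicts the hypothesis. □

## 5 Conclusions

For symretopes of groups of fixed order $k\ge5$, the worst-case exponent of the extension complexity lies between $\lfloor(k-3)/2\rfloor$ and $k/2$. Thus the bound $\mathcal O(n^k)$ of [11] can be replaced by its square root, and any further improvement is limited to a factor $n^{2+o(1)}$. The results also quantify the influence of the variable order. Renumbering the variables of a cyclic action can change the extension complexity from $\mathcal O(n)$ to at least $n^{k/2-2-o(1)}$.

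Two questions remain open. The first is the exact additive constant in the exponent. The second is whether the leading constant depends on the abstract group. It lies between $1/3$ and $1/2$ for all groups, and our proof that it equals $1/2$ for cyclic groups uses the interval structure of $\mathbb Z_k$ in the locks.
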